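\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Eight-Ninths Inequality for Weighted Angular Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mouchet's local energy for an attractive Coulomb system is a weighted sum of the cosines of the angles formed by the particles. We ask how much of the maximum of this sum can be lost by confining the particles to $\R^d$, and we answer the question for every $d$. Whatever the masses and weights, the maximum in $\R^3$ exceeds $8/9$ of the maximum in unrestricted dimension. The constants for the line and the plane are $2/3$ and $\pi^2/12$. For $d\geq3$ the constant is half the square of the mean chord length of the unit sphere. All these constants are optimal, and they improve on those given by the rank-constrained positive semidefinite Grothendieck inequality. We also characterize the extremal sequences of weights, which are the same in every dimension. The main step is a convexity theorem for the mean chord length after a linear map and radial projection.
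\end{abstract}

\section{Introduction and precise scope}

Let $F_N$ be the sum of the cosines of all angles of all triangles formed by $N$ distinct points. In $\R^{N-1}$ the regular simplex maximizes $F_N$. In $\R^3$ the angles constrain one another and the problem becomes delicate: Zhao \cite{Zhao} recently showed that the eight-point maximizer proposed by Mouchet \cite{MouchetJMP} is not even a critical point.

The function $F_N$ describes identical particles. Mouchet's general formula \cite[Eq.~(15)]{MouchetJMP} allows arbitrary masses and couplings, and several systems with unequal masses are treated in \cite{MouchetNPA}. In that generality the maximum in unrestricted dimension turns out to be the value of a semidefinite program. Our question is how far below this value the maximum in $\R^3$, or in $\R^d$, can lie. We know of no earlier treatment of it.

The best available bound comes from the positive semidefinite Grothendieck inequality of Rietz \cite{Rietz} and Nesterov \cite{Nesterov}, extended to rank $d$ by Bri\"et, de Oliveira Filho and Vallentin \cite{BOV}. Together with Lemma~\ref{lem:dual} below, it shows that $\R^d$ retains at least the fraction
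\[
 \gamma(d)=\frac2d\left(\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\right)^2
\]
of the maximum. This constant is optimal for general positive semidefinite matrices \cite{BBT}. For angular energies we replace it by a larger constant and prove that the new one is optimal.

Our random map is the Gaussian rounding of \cite{GW,BOV}. Those papers also analyze it for sums of \emph{squared} edge lengths, which is the rank-$d$ Max-Cut problem; see \cite{Heilman} for recent hardness results. Here the lengths are not squared, and a bound on the loss of each edge separately does not give the optimal constant.

\subsection{The weighted energy and the sharp constants}

A \emph{system} consists of masses $m_1,\dots,m_N>0$ and weights $w_{ij}=w_{ji}\geq0$, with $w_{ii}=0$ and $W_i:=\sum_jw_{ij}>0$ for every $i$. For distinct $x_1,\dots,x_N\in\R^d$, define
\begin{equation}
 \En(x)=\sum_{i=1}^N\frac1{m_i}\sum_{j,k\ne i}w_{ij}w_{ik}\,
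 \frac{\ip{x_j-x_i}{x_k-x_i}}{\norm{x_j-x_i}\,\norm{x_k-x_i}}.
 \label{eq:energy}
\end{equation}
The inner sum is over ordered pairs and includes $j=k$. If all masses and weights equal one, then $\En=2F_N+N(N-1)$. For attractive Coulomb couplings $e_{ij}$ and $w_{ij}=|e_{ij}|m_im_j/(m_i+m_j)$, Mouchet's local energy in dimension $d\geq2$ is exactly $-2\En/(d-1)^2$.

Let $M_d$ be the supremum of $\En$ in $\R^d$. It is constant for $d\geq N-1$, and we call that value $M_\infty$. Put
\[
 S=\sum_i\frac{W_i^2}{m_i},
\]
so that $\En/S$ is a weighted mean of cosines. In a regular simplex these cosines equal $1/2$ for $j\neq k$ and $1$ for $j=k$. Hence
\begin{equation}
 S/2<M_\infty\leq S.
 \label{eq:simplex}
\end{equation}
Finally, set
\begin{equation}
 a_d=\frac{2^{d-1}\,\Gamma(d/2)^2}{\sqrt{2\pi}\,\Gamma(d-\frac12)},
 \qquad
 \kappa_1=\frac23,\qquad \kappa_2=\frac{\pi^2}{12},\qquad
 \kappa_d=a_d^2\quad(d\geq3).
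 \label{eq:constants}
\end{equation}
The mean distance between two independent uniform points of the unit sphere of $\R^d$ is $\sqrt2\,a_d$. In particular, $\kappa_3=8/9$.

\begin{theorem}[Sharp comparison of dimensions]
\label{thm:main}
Let $d\geq1$. Every system satisfies
\begin{equation}
 M_d>\kappa_dM_\infty,
 \label{eq:main}
\end{equation}
and $\kappa_d$ cannot be increased. Moreover, a sequence of systems satisfies $M_d/M_\infty\to\kappa_d$ if and only if $M_\infty/S\to1/2$. This holds, in particular, for unit masses and weights as $N\to\infty$.
\end{theorem}

Thus no choice of masses and couplings loses more than a large system of identical particles. For such particles in $\R^3$, the theorem gives $\sup F_N\sim2N^3/9$, as predicted in \cite[Conjecture~4]{MouchetJMP}. That special case also follows by combining Lemma~\ref{lem:dual} with the continuum results of Carrillo and Shu \cite{CS} and Frank and Matzke \cite{FM}. The contribution here is the inequality for all systems and the description of its extremal sequences.

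\section{Reducing the angular energy to a sum of lengths}

\subsection{A dual formula for arbitrary weights}

For $y=(y_1,\dots,y_N)\in(\R^d)^N$, with coincidences allowed, put
\[
 H(y)=\sum_{i<j}w_{ij}\norm{y_i-y_j},\qquad
 I(y)=\sum_im_i\norm{y_i}^2.
\]
For any unit vectors $u_{ij}=-u_{ji}\in\R^d$, $i\neq j$, put
\[
 v_i=\sum_{j\neq i}w_{ij}u_{ij},\qquad
 Q(u)=\sum_i\frac{\norm{v_i}^2}{m_i}.
\]
If $u_{ij}=(x_j-x_i)/\norm{x_j-x_i}$, then $Q(u)=\En(x)$. This is the weighted form of the vertex-sum identity \cite[Lemma~2.1]{Zhao}.

\begin{lemma}[Duality]
\label{lem:dual}
For every $d\geq1$,
\[
 M_d=\max_uQ(u)=\max\{H(y)^2:\ y\in(\R^d)^N,\ I(y)=1\}.
\]
In particular, $H(y)\leq\sqrt{M_dI(y)}$ for all $y\in(\R^d)^N$.
\end{lemma}
\begin{proof}
Call the last maximum $\Lambda$. We have already seen that $M_d\leq\max Q$. For any $u$ and $y$, antisymmetry gives
\begin{equation}
 -\sum_i\ip{v_i}{y_i}=\sum_{i<j}w_{ij}\ip{u_{ij}}{y_j-y_i}\leq H(y).
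 \label{eq:pairing}
\end{equation}
Take $y_i=-v_i/m_i$. Then the left side and $I(y)$ both equal $Q(u)$. Hence $Q(u)\leq\sqrt{\Lambda Q(u)}$, so $\max Q\leq\Lambda$.

Next let the $y_i$ be distinct and let $u$ be their family of directions. Equality holds in \eqref{eq:pairing}, and Cauchy--Schwarz gives $H(y)^2\leq\En(y)I(y)\leq M_dI(y)$. Such configurations are dense, so $\Lambda\leq M_d$.
\end{proof}

The function $Q$ has the form $\sum_{e,f}A_{ef}\ip{u_e}{u_f}$, where $e,f$ run over the pairs $i<j$ and $A$ is positive semidefinite. Thus $M_\infty$ is the value of a semidefinite program, and \cite[Theorem~1]{BOV} gives the bound $M_d\geq\gamma(d)M_\infty$ quoted above.

\subsection{The first three dimensions}

\begin{lemma}
\label{lem:low}
Every system satisfies $M_1/\kappa_1\geq M_2/\kappa_2\geq M_3/\kappa_3$.
\end{lemma}
\begin{proof}
Let $k\in\{1,2\}$, and let $\Pi$ be the orthogonal projection of $\R^{k+1}$ onto a uniformly random hyperplane through the origin. For a unit vector $z$,
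\[
 \E\norm{\Pi z}^2=\frac k{k+1},\qquad
 \E\norm{\Pi z}=\lambda_k,\qquad
 \text{where }\lambda_1=\frac2\pi,\ \lambda_2=\frac\pi4.
\]
Choose $y$ in $\R^{k+1}$ with $I(y)=1$ and $H(y)=\sqrt{M_{k+1}}$. By Lemma~\ref{lem:dual},
\[
 \lambda_k\sqrt{M_{k+1}}=\E H(\Pi y)
 \leq\sqrt{M_k}\,\E\sqrt{I(\Pi y)}\leq\sqrt{\frac{kM_k}{k+1}}.
\]
Thus $M_1\geq(8/\pi^2)M_2$ and $M_2\geq(3\pi^2/32)M_3$. The two factors are $\kappa_1/\kappa_2$ and $\kappa_2/\kappa_3$.
\end{proof}

\section{Convexity of the chord ratio and the lower bound}

\subsection{One linear map of the plane}

Identify $\R^2$ with $\mathbb C$. For an injective real-linear map $L:\R^2\to\R^d$, write $\xi(\alpha)=Le^{i\alpha}/\norm{Le^{i\alpha}}$ and define
\begin{equation}
 R_L(\cos\theta)=\frac1{2\pi}\int_0^{2\pi}
 \frac{\norm{\xi(\alpha+\theta)-\xi(\alpha)}}{2\sin(\theta/2)}\,d\alpha,
 \qquad 0<\theta<\pi.
 \label{eq:RL}
\end{equation}
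This is the mean factor by which $\xi$ changes the length of a chord subtending the angle $\theta$.

\begin{lemma}[Convexity of the chord ratio]
\label{lem:convex}
The function $R_L$ is convex on $(-1,1)$.
\end{lemma}
\begin{proof}
Rotations of the domain, isometries of the range and scalings do not change $R_L$. By the singular value decomposition we may assume that $Lz=z-\eps\bar z$ with $0\leq\eps<1$. If $\eps=0$ then $R_L=1$, so let $\eps>0$.

We have $\xi(\alpha)=e^{i\beta(\alpha)}$, where $\beta(\alpha)=\alpha+\arg(1-\eps e^{-2i\alpha})$. Since $L$ preserves orientation, $\beta$ is increasing. Also $\beta(\alpha+\pi)=\beta(\alpha)+\pi$. The numerator in \eqref{eq:RL} is therefore $2\sin\bigl((\beta(\alpha+\theta)-\beta(\alpha))/2\bigr)$, with no absolute value needed. Using principal branches, write
\[
 e^{i\beta(\alpha)/2}=e^{i\alpha/2}\phi(e^{2i\alpha}),\qquad
 \phi(z)=(1-\eps/z)^{1/4}(1-\eps z)^{-1/4}.
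\]
The function $\phi$ is holomorphic outside $[0,\eps]\cup[1/\eps,\infty)$. Let $\sum_{n\in\mathbb Z}c_nz^n$ be its Laurent series near the unit circle. Apply Parseval's identity to $e^{i\beta(\alpha+\theta)/2}e^{-i\beta(\alpha)/2}$ and take imaginary parts. The result is
\begin{equation}
 R_L(\cos\theta)=\sum_{n\geq0}
 \frac{|c_n|^2\sin\bigl((2n+\frac12)\theta\bigr)
 -|c_{-n-1}|^2\sin\bigl((2n+\frac32)\theta\bigr)}{\sin(\theta/2)}.
 \label{eq:parseval}
\end{equation}

We next write the coefficients as moments. For $0<x<\eps$, the boundary values of $\phi$ are
\[
 \phi(x\pm i0)=\frac{e^{\pm i\pi/4}}{b(x)},\qquad
 b(x)=\left(\frac{x(1-\eps x)}{\eps-x}\right)^{1/4}.
\]
Use $\phi(1/z)=1/\phi(z)$ and contract the unit circle onto $[0,\eps]$. For $n\geq0$ this gives
\begin{align*}
 c_n&=\frac1{2\pi i}\oint\frac{z^{n-1}}{\phi(z)}\,dz
 =\frac1{\pi\sqrt2}\int_0^\eps x^{n-1}b(x)\,dx,\\
 c_{-n-1}&=\frac1{2\pi i}\oint z^n\phi(z)\,dz
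 =-\frac1{\pi\sqrt2}\int_0^\eps\frac{x^n}{b(x)}\,dx.
\end{align*}
Small circles around the endpoints contribute nothing in the limit, because the integrands are $O(|z|^{-3/4})$ at $0$ and $O(|z-\eps|^{-1/4})$ at $\eps$. For $(x,y)\in(0,\eps)^2$, put $p=\sqrt{xy}$ and $B=b(x)b(y)$. Then
\begin{equation}
 |c_n|^2=\frac1{2\pi^2}\iint p^{2n}\frac{B}{p^2}\,dx\,dy,\qquad
 |c_{-n-1}|^2=\frac1{2\pi^2}\iint\frac{p^{2n}}B\,dx\,dy.
 \label{eq:moments}
\end{equation}

Let $t=\cos\theta$ and $D_\pm=1+p^2\pm2pt$. Summing a geometric series gives
\[
 \sum_{n\geq0}p^{2n}\sin\bigl((2n+\lambda)\theta\bigr)
 =\frac{\sin(\lambda\theta)+p^2\sin((2-\lambda)\theta)}{D_+D_-}.
\]
Since $\sin(3\theta/2)=(1+2t)\sin(\theta/2)$, the cases $\lambda=1/2$ and $\lambda=3/2$ read
\begin{align*}
 \sum_{n\geq0}p^{2n}\frac{\sin((2n+\frac12)\theta)}{\sin(\theta/2)}
 &=\frac{1+p^2+2p^2t}{D_+D_-}
 =\frac12\left(\frac{1+p}{D_-}+\frac{1-p}{D_+}\right),\\
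 \sum_{n\geq0}p^{2n}\frac{\sin((2n+\frac32)\theta)}{\sin(\theta/2)}
 &=\frac{1+p^2+2t}{D_+D_-}
 =\frac1{2p}\left(\frac{1+p}{D_-}-\frac{1-p}{D_+}\right).
\end{align*}
Insert \eqref{eq:moments} in \eqref{eq:parseval}. We may sum under the integral because $p<\eps<1$ and both $B/p^2$ and $1/B$ are integrable. We obtain
\begin{equation}
 R_L(t)=\frac1{4\pi^2}\int_0^\eps\!\!\int_0^\eps
 \left[\frac{(1+p)(B^2-p)}{1+p^2-2pt}
 +\frac{(1-p)(B^2+p)}{1+p^2+2pt}\right]\frac{dx\,dy}{p^2B}.
 \label{eq:representation}
\end{equation}
Now $(1-\eps x)-(\eps-x)=(1-\eps)(1+x)>0$. Hence $b(x)^4>x$, and so $B^2>p$. Both numerators in \eqref{eq:representation} are therefore positive. Both denominators are positive affine functions of $t$, so the integrand is convex in $t$.
\end{proof}

\subsection{A two-point inequality for Gaussian rounding}

Fix $d\geq2$. Let $G$ be a $d\times N$ matrix of independent standard normal variables. For $x\in\R^N$, define almost surely
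\[
 P(x)=\norm x\,\frac{Gx}{\norm{Gx}}\quad(x\neq0),\qquad P(0)=0.
\]
For unit vectors $x,x'$ with $\ip x{x'}=t$, put
\[
 \tau=\ip{P(x)}{P(x')},\qquad \psi(t)=\E\sqrt{1-\tau}.
\]
By rotation invariance, $\psi$ depends only on $t$ and $d$. Write $\mu_d=a_{d+1}-a_d$.

\begin{lemma}[Value and slope at orthogonality]
\label{lem:slope}
We have $\psi(0)=a_d$ and $\psi'(0)=-a_{d+1}/2$. Moreover, $a_d<a_{d+1}\leq1$.
\end{lemma}
\begin{proof}
At $t=0$, the vectors $g=Gx$ and $g'=Gx'$ are independent. Their lengths are independent of $\tau$, and $Z=(1-\tau)/2$ has the beta distribution with both parameters equal to $(d-1)/2$. The beta integral and the duplication formula give
\[
 \psi(0)=\sqrt2\,\E Z^{1/2}=a_d,\qquad
 \E Z^{3/2}=\frac d{2d-1}\,\E Z^{1/2}.
\]
It follows that $\E[\tau\sqrt{1-\tau}]=-a_d/(2d-1)$ at $t=0$. Jensen's inequality gives $a_d\leq1$ for every $d\geq2$.

For $|t|<1$, the pair $(g,g')$ has density
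\[
 (2\pi)^{-d}(1-t^2)^{-d/2}
 \exp\left(-\frac{\norm g^2-2t\ip g{g'}+\norm{g'}^2}{2(1-t^2)}\right).
\]
Its logarithmic derivative at $t=0$ is $\ip g{g'}=\norm g\,\norm{g'}\,\tau$. Let $\chi_d=\E\norm g=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$. Differentiation under the integral yields $\psi'(0)=-\chi_d^2a_d/(2d-1)$. By \eqref{eq:constants},
\[
 q_d:=\frac{a_{d+1}}{a_d}=\frac{\chi_d^2}{d-\frac12},
\]
so $\psi'(0)=-a_{d+1}/2$. Finally, $q_d\to1$ by Stirling's formula, and
\[
 \frac{q_{d+2}}{q_d}=\frac{(d+1)^2(2d-1)}{d^2(2d+3)}
 =1-\frac1{d^2(2d+3)}<1.
\]
Hence $q_d>1$.
\end{proof}

\begin{lemma}[Two-point inequality]
\label{lem:two-point}
For all $x,x'\in\R^N$,
\begin{equation}
 \E\norm{P(x)-P(x')}\geq a_{d+1}\norm{x-x'}
 -\mu_d\,\frac{\norm x+\norm{x'}}{\sqrt2}.
 \label{eq:two-point}
\end{equation}
\end{lemma}
\begin{proof}
First take unit vectors with inner product $t\in(-1,1)$, and write $z=\sqrt{1-t}$. The restriction $L$ of $G$ to their plane is almost surely injective, and its law is invariant under rotations of that plane. Hence $\psi(t)=zR(t)$, where $R=\E R_L$. By Lemma~\ref{lem:convex}, $R$ is convex. By Lemma~\ref{lem:slope}, $R(0)=a_d$ and $R'(0)=-\mu_d/2<0$. The tangent line at zero gives
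\begin{equation}
 \psi(t)\geq a_dz+\frac{\mu_d}2z(z^2-1)\geq a_{d+1}z-\mu_d,
 \label{eq:unit}
\end{equation}
where the second step uses $z(z^2-1)-2(z-1)=(z-1)^2(z+2)\geq0$. At $t=\pm1$ we have $\psi(t)=z$, so the final bound holds there too.

For general vectors put $r=\norm x$, $s=\norm{x'}$ and $\ell=\norm{x-x'}$. If $rs\ell=0$, then $\norm{P(x)-P(x')}=\ell$ and the claim is immediate. Otherwise define $t,z,\tau$ from the unit vectors $x/r$ and $x'/s$. Then
\[
 \ell^2=(r-s)^2+2rsz^2,\qquad
 \norm{P(x)-P(x')}^2=(r-s)^2+2rs(1-\tau).
\]
Cauchy--Schwarz in $\R^2$, followed by \eqref{eq:unit} and $a_{d+1}\leq1$, gives
\[
 \ell\,\E\norm{P(x)-P(x')}\geq(r-s)^2+2rsz\,\psi(t)
 \geq a_{d+1}\ell^2-2\mu_d\,rsz.
\]
Since $\sqrt{2rs}\,z\leq\ell$ and $\sqrt{2rs}\leq(r+s)/\sqrt2$, division by $\ell$ proves \eqref{eq:two-point}.
\end{proof}

Because $R'(0)<0$, some edges retain less than the fraction $a_d$ of their length. The affine bound \eqref{eq:two-point} lets the longer edges compensate for them.

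\begin{theorem}[Lower bound with a remainder]
\label{thm:lower}
For $d\geq2$, every system satisfies
\begin{equation}
 \sqrt{M_d}\geq a_d\sqrt{M_\infty}
 +\mu_d\left(\sqrt{M_\infty}-\sqrt{S/2}\right).
 \label{eq:lower}
\end{equation}
\end{theorem}
\begin{proof}
Choose $x_1,\dots,x_N\in\R^N$ with $I(x)=1$ and $H(x)=\sqrt{M_\infty}$, and put $y_i=P(x_i)$. The map $P$ preserves norms, so $I(y)=1$ and $H(y)\leq\sqrt{M_d}$. Summing \eqref{eq:two-point} with the weights $w_{ij}$ gives
\[
 \sqrt{M_d}\geq\E H(y)\geq a_{d+1}\sqrt{M_\infty}
 -\frac{\mu_d}{\sqrt2}\sum_iW_i\norm{x_i}.
\]
By Cauchy--Schwarz, the last sum is at most $\sqrt{S\,I(x)}=\sqrt S$.
\end{proof}

\section{An upper certificate and the extremal systems}

We now bound $M_d$ from above when $M_\infty$ is close to $S/2$. Lemma~\ref{lem:low} will cover the plane, so assume for now that $d\neq2$. Let $\sigma$ be the uniform probability measure on $[-\sqrt3,\sqrt3]$ if $d=1$, and on the unit sphere if $d\geq3$. Put
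\[
 A=\sqrt{2\kappa_d}\in[1,\sqrt2],\qquad
 U(z)=\int\norm{z-\zeta}\,d\sigma(\zeta),\qquad
 V(z)=\frac A4\bigl(3+\norm z^2\bigr).
\]
The next lemma is a known special case of the Euler--Lagrange inequalities in \cite{FM}. We include a short proof.

\begin{lemma}
\label{lem:potential}
We have $\int U\,d\sigma=A$ and $U\leq V$ on $\R^d$.
\end{lemma}
\begin{proof}
If $d=1$, direct integration gives $U(z)=(3+z^2)/(2\sqrt3)=V(z)$ on $[-\sqrt3,\sqrt3]$. Outside this interval, $U(z)=|z|\leq V(z)$. The second moment of $\sigma$ is one, so $\int U\,d\sigma=A$.

If $d\geq3$, regard $U$ as a $C^1$ function of $r=\norm z$. Then $U(1)=A$. Also $U'(1)=A/2$, because $\ip z{z-\zeta}=\norm{z-\zeta}^2/2$ for unit vectors. The function
\[
 \Delta U(z)=(d-1)\int\norm{z-\zeta}^{-1}\,d\sigma(\zeta)
\]
is radial and superharmonic, hence nonincreasing in $r$. Its mean over the ball of radius $r$ equals $d\cdot U'(r)/r$, which is therefore nonincreasing too. Thus $U$ is a concave function of $r^2$, and $V$ is its tangent at $r^2=1$.
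\end{proof}

\begin{proposition}
\label{prop:upper}
Let $d\neq2$, and define $\eta\in(0,1)$ by $\sqrt{2M_\infty/S}=1+\eta^4$. Then
\[
 \sqrt{M_d/S}\leq\sqrt{\kappa_d/2}+16\eta.
\]
\end{proposition}
\begin{proof}
Set
\[
 \delta_i=\frac{W_i}{m_i},\qquad
 \nu_i=\frac{m_i\delta_i^2}S,\qquad
 p_{ij}=\frac{w_{ij}\min(\delta_i,\delta_j)}S,\qquad
 e_i=\frac1S\sum_jw_{ij}(\delta_i-\delta_j)_+,
\]
and let $e=\sum_ie_i$. Then $\sum_i\nu_i=1$ and $\nu_i=e_i+\sum_jp_{ij}$. For any unit vectors $f_1,\dots,f_N$, the configuration $(\delta_if_i)$ has $I=S$. Lemma~\ref{lem:dual} therefore gives
\begin{equation}
 \frac{\sqrt2}S\sum_{i<j}w_{ij}\norm{\delta_if_i-\delta_jf_j}\leq1+\eta^4.
 \label{eq:test}
\end{equation}
We use this inequality twice.

First take the $f_i$ orthonormal. Then $\sqrt2\,\norm{\delta_if_i-\delta_jf_j}$ is the length of the planar vector $(\delta_i+\delta_j,|\delta_i-\delta_j|)$. The sum of these vectors over $i<j$, with weights $w_{ij}/S$, is $(1,e)$. By the triangle inequality, $\sqrt{1+e^2}\leq1+\eta^4$, and hence
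\begin{equation}
 e\leq2\eta^2.
 \label{eq:defect}
\end{equation}

Next let $(k_{ij})$ be positive semidefinite with $k_{ii}\leq1$. There are unit vectors with $\ip{f_i}{f_j}=\eta k_{ij}$ for $i\neq j$, and they satisfy
\[
 \norm{\delta_if_i-\delta_jf_j}\geq\sqrt2\,\min(\delta_i,\delta_j)\sqrt{1-\eta k_{ij}}.
\]
Since $\sqrt{1-v}\geq1-v/2-v^2/2$ for $v\leq1$, inequality \eqref{eq:test} implies
\[
 1+\eta^4\geq\sum_{i,j}p_{ij}\sqrt{1-\eta k_{ij}}
 \geq1-e-\frac\eta2\sum_{i,j}p_{ij}k_{ij}-\frac{\eta^2}2.
\]
Together with \eqref{eq:defect}, this gives
\begin{equation}
 -\sum_{i,j}p_{ij}k_{ij}\leq7\eta.
 \label{eq:almost-positive}
\end{equation}

Now choose $y$ in $\R^d$ with $I(y)=S$ and $H(y)=\sqrt{M_dS}$. Write $y_i=\delta_iz_i$, so that $\sum_i\nu_i\norm{z_i}^2=1$. When $\delta_i\geq\delta_j$, we have $y_i-y_j=\delta_j(z_i-z_j)+(\delta_i-\delta_j)z_i$. Therefore
\begin{equation}
 \sqrt{M_d/S}=\frac{H(y)}S
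 \leq\frac12\sum_{i,j}p_{ij}\norm{z_i-z_j}+\sum_ie_i\norm{z_i}.
 \label{eq:split}
\end{equation}
Since $e_i\leq\nu_i$, Cauchy--Schwarz bounds the last sum by $\sqrt e\leq2\eta$.

For the first sum, recall that $\iint\norm{\zeta-\zeta'}\,d\omega(\zeta)\,d\omega(\zeta')\leq0$ for every compactly supported signed measure $\omega$ of total mass zero \cite{Schoenberg}. Apply this to linear combinations of the measures obtained by subtracting $\sigma$ from a unit point mass. It shows that the kernel
\[
 K(z,z')=U(z)+U(z')-A-\norm{z-z'}
\]
is positive semidefinite. Let $\hat z$ be the point nearest to $z$ in the closed ball of radius two about the origin. Lemma~\ref{lem:potential} gives $K(\hat z,\hat z)\leq5A/2\leq4$. Outside that ball the radial derivative of $V$ is at least $A\geq1$, so $V(\hat z)+\norm{z-\hat z}\leq V(z)$. The triangle inequality and Lemma~\ref{lem:potential} now give
\[
 \norm{z_i-z_j}\leq V(z_i)+V(z_j)-A-K(\hat z_i,\hat z_j).
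\]
Here $V(z)-A/2=A(1+\norm z^2)/4\geq0$. Use $\sum_jp_{ij}\leq\nu_i$, and apply \eqref{eq:almost-positive} to $k_{ij}=K(\hat z_i,\hat z_j)/4$. We find
\[
 \frac12\sum_{i,j}p_{ij}\norm{z_i-z_j}
 \leq\frac A4\sum_i\nu_i\bigl(1+\norm{z_i}^2\bigr)+14\eta
 =\frac A2+14\eta.
\]
Substitution in \eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The remainder in \eqref{eq:lower} is strictly positive, by \eqref{eq:simplex} and Lemma~\ref{lem:slope}. This proves \eqref{eq:main} for $d\geq3$. Lemma~\ref{lem:low} extends it to $d=1,2$.

Suppose that $M_d/M_\infty\to\kappa_d$ along a sequence of systems. If $d\leq2$, then Lemma~\ref{lem:low} and \eqref{eq:main} force $M_3/M_\infty\to\kappa_3$, so we may assume $d\geq3$. Dividing \eqref{eq:lower} by $\sqrt{M_\infty}$ shows that $S/(2M_\infty)\to1$.

Conversely, suppose that $M_\infty/S\to1/2$. For $d\neq2$, Proposition~\ref{prop:upper} gives $\limsup M_d/M_\infty\leq\kappa_d$. For $d=2$, the same bound follows from $M_2/\kappa_2\leq M_1/\kappa_1$. With \eqref{eq:main}, this proves convergence to $\kappa_d$.

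It remains to exhibit such sequences. Take unit masses, and let $w$ be the adjacency matrix of a $k$-regular graph with least eigenvalue $-\lambda$. Cauchy--Schwarz gives
\[
 H(y)^2\leq\frac{Nk}2\sum_{i<j}w_{ij}\norm{y_i-y_j}^2
 \leq\frac{Nk}2(k+\lambda)I(y).
\]
Since $S=Nk^2$, we obtain $1/2<M_\infty/S\leq(1+\lambda/k)/2$. Every sequence of regular graphs with $\lambda/k\to0$ is therefore extremal. Complete graphs qualify, because $k=N-1$ and $\lambda=1$. Hence $\kappa_d$ cannot be increased.
\end{proof}

\section{Numerical size}

Table~\ref{tab:constants} compares the sharp constants with those supplied by \cite{BOV}. The decimals are rounded and play no part in the proofs. In high dimension, the true worst-case loss is half of the loss allowed by the earlier bound.

\begin{table}[htbp]
\centering
\caption{Guaranteed lower bounds for $M_d/M_\infty$.}
\label{tab:constants}
\begin{tabular}{lll}
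\toprule
Dimension & Earlier bound $\gamma(d)$ & Sharp bound $\kappa_d$\\
\midrule
$1$ & $2/\pi\approx0.6366$ & $2/3\approx0.6667$\\
$2$ & $\pi/4\approx0.7854$ & $\pi^2/12\approx0.8225$\\
$3$ & $8/(3\pi)\approx0.8488$ & $8/9\approx0.8889$\\
$4$ & $9\pi/32\approx0.8836$ & $2048/(225\pi^2)\approx0.9222$\\
$d\to\infty$ & $1-1/(2d)+O(d^{-2})$ & $1-1/(4d)+O(d^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

For eight points with unit masses and weights, $M_\infty=224$. The antiprism of \cite{Zhao} has $\En\approx215.002$, about $96\%$ of that value.

\section{Conclusion}

For every attractive system, a semidefinite program determines the maximal three-dimensional angular energy to within the factor $8/9$, and this factor is exact for that program. The corresponding constant has been found in every dimension. It is approached precisely when the best mean cosine in unrestricted dimension tends to $1/2$. Appendix~\ref{app:line} finds the whole trade-off curve on the line, and Appendix~\ref{app:sparse} extends the constants to a larger class of matrices.

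The full curve for $d\geq2$ is not determined here. Nor do we decide whether the same constants survive when the constant terms $j=k$ are removed from \eqref{eq:energy}. The results do not identify the eight-point maximizer in $\R^3$.

\section{Disclosure}

The question, the proofs and the text were produced by Claude, an AI system developed by Anthropic, starting from \cite{Zhao}. No step relies on machine computation. The arguments have not been refereed.

\begin{thebibliography}{99}
\bibitem{Borell} C.~Borell, Geometric bounds on the Ornstein--Uhlenbeck velocity process, \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985), 1--13.
\bibitem{BBT} J.~Bri\"et, H.~Buhrman and B.~Toner, A generalized Grothendieck inequality and nonlocal correlations that require high entanglement, \emph{Comm. Math. Phys.} 305 (2011), 827--843.
\bibitem{BOV} J.~Bri\"et, F.~M. de Oliveira Filho and F.~Vallentin, The positive semidefinite Grothendieck problem with rank constraint, \emph{Proc. ICALP 2010}; arXiv:0910.5765.
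\bibitem{CS} J.~A. Carrillo and R.~Shu, From radial symmetry to fractal behavior of aggregation equilibria for repulsive--attractive potentials, \emph{Calc. Var. Partial Differential Equations} 62 (2023).
\bibitem{FM} R.~L. Frank and R.~W. Matzke, Minimizers for an aggregation model with attractive--repulsive interaction, arXiv:2307.13769.
\bibitem{GW} M.~X. Goemans and D.~P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, \emph{J. ACM} 42 (1995), 1115--1145.
\bibitem{Heilman} S.~Heilman, Sharp hardness for MAX-3-CUT and Quantum MAX-CUT, arXiv:2608.00333.
\bibitem{MN} E.~Mossel and J.~Neeman, Robust optimality of Gaussian noise stability, \emph{J. Eur. Math. Soc.} 17 (2015), 433--482.
\bibitem{MouchetJMP} A.~Mouchet, Upper and lower bounds for an eigenvalue associated with a positive eigenvector, \emph{J. Math. Phys.} 47 (2006), 022109; arXiv:math/0505541.
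\bibitem{MouchetNPA} A.~Mouchet, Bounding the ground-state energy of a many-body system with the differential method, \emph{Nuclear Phys. A} 765 (2006), 319--341.
\bibitem{Nesterov} Y.~Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, \emph{Optim. Methods Softw.} 9 (1998), 141--160.
\bibitem{OW} R.~O'Donnell and Y.~Wu, An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests, \emph{Proc. STOC 2008}.
\bibitem{Rietz} R.~E. Rietz, A proof of the Grothendieck inequality, \emph{Israel J. Math.} 19 (1974), 271--276.
\bibitem{Schoenberg} I.~J. Schoenberg, Metric spaces and positive definite functions, \emph{Trans. Amer. Math. Soc.} 44 (1938), 522--536.
\bibitem{Zhao} J.~Zhao, A counterexample to the exact eight-point angular-energy conjecture, arXiv:2610.03207.
\end{thebibliography}

\appendix

\section{The exact trade-off on the line}
\label{app:line}

Write $h(s)=\frac2\pi\arcsin s$. Standard normal variables that are jointly Gaussian with correlation $s$ have signs with correlation $h(s)$. The function $h$ is odd and is convex on $[0,1]$, so $h(s)/s$ increases on $(0,1]$.

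We also use Borell's inequality \cite{Borell,MN} in the following form. Let $g,\tilde g$ be standard Gaussian vectors in $\R^n$ whose coordinate pairs are independent and jointly Gaussian, with a common correlation in $[0,1)$. For Borel sets $C,C'$, the probability that $g\in C$ and $\tilde g\in C'$ does not decrease when $C,C'$ are replaced by half-spaces $\{x_1>a\}$, $\{x_1>a'\}$ of the same Gaussian measures. Smoothed signs and Gaussian graphs, both used below, are standard tools for Max-Cut; see \cite{OW}.

\begin{proposition}
Every system satisfies $M_1/S\geq h(M_\infty/S)$. For each $c\in(1/2,1)$, there is a sequence of systems with $M_\infty/S\to c$ and $M_1/S\to h(c)$.
\end{proposition}
\begin{proof}
For $0<c\leq1$, let $\varphi_c(s)=\E\sgn(\sqrt c\,s+\sqrt{1-c}\,X)$, where $X$ is standard normal. If $g$ is a standard Gaussian vector and $f,u$ are unit vectors, the formula for the correlation of signs gives
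\begin{equation}
 \E\,\varphi_c(\ip gf)^2=h(c),\qquad
 \E\bigl[\varphi_c(\ip gf)\sgn\ip gu\bigr]=h\bigl(\sqrt c\,\ip fu\bigr).
 \label{eq:signs}
\end{equation}

Take distinct nonzero $x_i\in\R^N$ with $I(x)=1$. Write $x_i=r_if_i$ with $r_i=\norm{x_i}$. Put $T=\sum_iW_ir_i$, so that $H(x)\leq T\leq\sqrt S$. Let $c=H(x)^2/S$ and $y_i=r_i\varphi_c(\ip g{f_i})$. Then $\E I(y)=h(c)$.

Fix $i\ne j$. Write $x_i-x_j=\ell u$ with $\ell>0$ and $\norm u=1$, and put $p=\ip{f_i}u$ and $q=-\ip{f_j}u$. Then
\[
 r_ip+r_jq=\ell,\qquad p+q=(r_i+r_j)(1-\ip{f_i}{f_j})/\ell\geq0.
\]
We claim that
\[
 \E|y_i-y_j|\geq r_ih(\sqrt c\,p)+r_jh(\sqrt c\,q)
 \geq(r_i+r_j)\,h\!\left(\frac{\sqrt c\,\ell}{r_i+r_j}\right).
\]
The first step is \eqref{eq:signs} applied to $(y_i-y_j)\sgn\ip gu$. If $p,q\geq0$, the second step is convexity. Otherwise, by symmetry, we may assume $q<0$. Then $|q|\leq p$ and $\ell/(r_i+r_j)\leq p$. Monotonicity of $h(s)/s$ shows that the middle expression is at least $(\ell/p)h(\sqrt c\,p)$, and that this is at least the right side.

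Now sum with the weights $w_{ij}$. Jensen's inequality and $T\leq\sqrt S$ give
\[
 \sqrt{M_1h(c)}\geq\E H(y)\geq T\,h\!\left(\frac{\sqrt c\,H(x)}T\right)
 \geq\sqrt S\,h(c).
\]
Thus $M_1/S\geq h(c)$. Letting $H(x)^2$ tend to $M_\infty$ proves the first assertion.

For the second, fix $c\in(1/2,1)$. Let $g,g'$ be standard Gaussian vectors in $\R^n$, $n\geq2$, with coordinatewise correlation $1-2c<0$. Partition $\R^n$ into small cubes filling a large box, together with the complement of the box. Call the cells $C_i$, and define
\[
 m_i=\Pr(g\in C_i),\qquad w_{ij}=\Pr(g\in C_i,\ g'\in C_j)\quad(i\neq j).
\]
A configuration is then a function $y$ that is constant on cells, and
\[
 H(y)=\tfrac12\E\norm{y(g)-y(g')},\qquad I(y)=\E\norm{y(g)}^2.
\]
Choose the partition so that $g$ and $g'$ share a cell with probability at most $1/n$, and so that some such function is within $1/n$ of $g/\sqrt n$ in $L^2$. Then $(1-1/n)^2\leq(\sum_iW_i)^2\leq S\leq1$. The coordinates of $g-g'$ have variance $4c$, so Lemma~\ref{lem:dual} gives $\liminf_nM_\infty\geq c$.

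For real-valued $y$, we have $H(y)=\int_\R\Pr\bigl(y(g)>s\geq y(g')\bigr)\,ds$. Let $y^*$ be a nondecreasing function such that $y^*(g_1)$ has the law of $y(g)$. Apply Borell's inequality to $(g,-g')$ at each level $s$. This gives
\[
 H(y)\leq\tfrac12\E|y^*(g_1)-y^*(g_1')|
 =\E\bigl[y^*(g_1)\sgn(g_1-g_1')\bigr]
 =\E\bigl[y^*(g_1)\varphi_c(g_1)\bigr],
\]
because $g_1$ and $g_1-g_1'$ have correlation $\sqrt c$. By \eqref{eq:signs} and Cauchy--Schwarz, $H(y)^2\leq h(c)I(y)$. Hence $M_1\leq h(c)$. Combined with the first assertion, this forces both limits.
\end{proof}

\section{Gram matrices of vectors with two nonzero coordinates}
\label{app:sparse}

\begin{proposition}
Suppose that each of $b_1,\dots,b_n\in\R^N$, $N\geq2$, has at most two nonzero coordinates. Let $Q_d$ be the maximum of $\sum_{e,f}\ip{b_e}{b_f}\ip{u_e}{u_f}$ over unit vectors $u_1,\dots,u_n\in\R^d$, and let $Q_\infty=\max_dQ_d$. Then $Q_d\geq\kappa_dQ_\infty$ for every $d\geq1$, and $\kappa_d$ is optimal.
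\end{proposition}
\begin{proof}
The objective equals $\norm{\sum_eb_e\otimes u_e}^2$. Write this norm as a maximum of inner products and exchange the two maxima. We get
\[
 \sqrt{Q_d}=\max\Bigl\{\widetilde H(y):\ y\in(\R^d)^N,\ \sum_i\norm{y_i}^2=1\Bigr\},
 \qquad
 \widetilde H(y)=\sum_e\Bigl\|\sum_ib_{ei}y_i\Bigr\|.
\]
In particular $Q_\infty=Q_N$. Let $x$ be a maximizer in $\R^N$, and let $x^\perp$ consist of mutually orthogonal vectors with the same norms.

Suppose that $d\geq3$ and that $b_e$ is supported in $\{i,j\}$, $i\neq j$. Since $P(\lambda z)=\lambda P(z)$ for every real $\lambda$, Lemma~\ref{lem:two-point} applies to the term of $\widetilde H$ indexed by $e$, with the vectors $b_{ei}x_i$ and $-b_{ej}x_j$. Moreover,
\[
 \frac{\norm{b_{ei}x_i}+\norm{b_{ej}x_j}}{\sqrt2}
 \leq\norm{b_{ei}x_i^\perp+b_{ej}x_j^\perp}.
\]
Summing over $e$ and using $\widetilde H(x^\perp)\leq\widetilde H(x)$ yields
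\[
 \sqrt{Q_d}\geq a_{d+1}\widetilde H(x)-\mu_d\widetilde H(x^\perp)\geq a_d\sqrt{Q_\infty}.
\]
The proof of Lemma~\ref{lem:low} applies unchanged to $\widetilde H$ and covers $d=1,2$.

Finally, given a system, assign to each pair $i<j$ the vector with entries $w_{ij}/\sqrt{m_i}$ and $-w_{ij}/\sqrt{m_j}$ in positions $i$ and $j$. Then $Q_d=M_d$ by Lemma~\ref{lem:dual}, so optimality follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
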